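# Probabilistic modeling over permutations without the quantum Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belis, Crognaletti, Argenton, Grossi and Schuld showed that a quantum computer can encode in its amplitudes a probabilistic model over permutations, built by alternating diffusion and Bayesian conditioning. Their circuit uses the quantum Fourier transform over the symmetric group, and their bounds on its success probability use character theory. We prove their result with neither. Diffusion is an average of permutation matrices, so it can be block-encoded directly. The amplitudes of the model are nonnegative, so expanding one square gives both the initial success probability and a lower bound at all later times. This bound is stronger than both original bounds and needs neither of their hypotheses. For arbitrary complex states, the original bounds follow from the triangle inequality and from the fact that an involution has integer trace.

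## I. Introduction

Tracking $n$ objects, or learning a ranking of $n$ items, leads to probability distributions on the $n!$ elements of the symmetric group $\mathbb S_n$. Kondor, Howard and Jebara [1] and Huang, Guestrin and Guibas [2] evolve such a distribution by two operations. *Diffusion* applies random transpositions, and *conditioning* applies Bayes' rule to an observation. They keep the computation feasible by discarding most Fourier coefficients.

Belis et al. [3] showed that a quantum computer can prepare the untruncated model. Their main result is stated as a sequence of claims and has two parts. The first is a postselected circuit that holds the model in $O(n\log n)$ qubits. Its cost per round is dominated by the quantum Fourier transform (QFT) over $\mathbb S_n$, quoted as $O(n^3\log n)$. The second part bounds the success probability. If the walk stays put with probability $p$, then $d$ diffusion steps succeed with probability at least $(2p-1)^{2d}$ when $p>1/2$. They succeed with probability at least $(4/(b^2n^4))^d$ when $p=a/b$ and diffusion has no zero eigenvalue.

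Both parts rest on representation theory. The analysis uses Schur's lemma, the orthogonality of characters and Frobenius' formula. The circuit needs the QFT, which is itself intricate: its gate count was recently revised [4] and then improved to $\widetilde O(n^{5/2})$ [5].

Here we prove both parts in the computational basis (Sec. III). The main observation is that all cross terms in the success probability of diffusion are nonnegative, and that they vanish for the initial state. No diffusion step is therefore less likely to succeed than the first one. We then discuss sampling from the model (Sec. IV) and compare the two proofs (Sec. V).

The remaining ingredients are known. We implement diffusion as a linear combination of unitaries [6], a method applied to group convolution by Castelazo et al. [7, Lemma 5]. We reuse ancillas with the compression gadget of [8, 9]. For complex states and for long diffusions, we need the sum of all transpositions to have integer eigenvalues. This spectrum has been obtained from characters [10] and from Jucys–Murphy elements [11], and Forsström and Jonasson [12] studied it by elementary means. Our proof of integrality is the classical argument that a rational algebraic integer is an integer (used for this matrix in [13]), with rationality read off from a trace on an eigenspace.

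## II. Fundamentals

### A. Convolution as a matrix

Let $n\ge2$, and let $\mathbb S_n$ act on $\{0,\dots,n-1\}$, with identity $e$. Let $\mathcal C$ be the set of the $r=\binom n2$ transpositions. We identify a function $h$ on $\mathbb S_n$ with the vector $\sum_\sigma h(\sigma)|\sigma\rangle$. Norms of vectors are Euclidean, and $R(\tau)|\sigma\rangle=|\tau\sigma\rangle$.

Fix $p\in[0,1]$. The diffusion kernel $q$ equals $p$ at $e$, equals $(1-p)/r$ on $\mathcal C$, and vanishes elsewhere. Convolution with $q$ is the matrix

$$
Q=\sum_\tau q(\tau)R(\tau)=p\,\mathbb I+\frac{1-p}{r}A,\qquad A=\sum_{\tau\in\mathcal C}R(\tau). \tag{1}
$$

Since $A$ is a sum of $r$ symmetric permutation matrices, it is a symmetric integer matrix of operator norm at most $r$.

*Translation.* Ref. [3] writes $Q$ in the Fourier basis, where it is a diagonal matrix $\hat q$ with entries $c_\lambda$. The change of basis is unitary. Their success probability $\|\hat q^{\,d}\hat\psi\|^2$ is thus $\|Q^d\psi\|^2$, and their hypothesis that all $c_\lambda\neq0$ says that $Q$ is invertible. We use this only to compare statements.

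### B. Circuits

We count arbitrary one- and two-qubit gates. A unitary $U$ *block-encodes* a matrix $B$ if $(\langle0|\otimes\mathbb I)U(|0\rangle\otimes\mathbb I)=B$. On a unit vector $\psi$, the ancilla then reads $0$ with probability $\|B\psi\|^2$, which is the *success probability*. We use three standard facts.

1. Comparisons, modular sums and controlled increments or decrements of $m$-bit integers take $O(m)$ gates and $O(m)$ work qubits, which are returned to zero [14].
2. Any given $m$-qubit state can be prepared with $O(2^m)$ gates [15].
3. Suppose that the component of $U|0\rangle$ in a marked subspace has squared norm at least $\mathcal P>0$, and let $0<\delta<1$. This squared norm can be raised to at least $1-\delta$, keeping the direction of the component. It takes $O(\log(2/\delta)/\sqrt{\mathcal P})$ uses of $U$, of $U^\dagger$, and of phase shifts on $|0\rangle$ and on the marked subspace [16].

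*Permutation encoding.* We store $\sigma$ as the list $(\sigma(0),\dots,\sigma(n-1))$, in $n\lceil\log_2n\rceil$ qubits. Ref. [3] uses the Lehmer code. One conversion at the end, costing $O(n^2\log n)$ gates, puts our output in that code (App. B).

## III. Constructing the model in direct space

### A. The target state

An observation is a function $\varphi_t:\mathbb S_n\to\{0,1\}$. Its likelihood $L_t(\sigma)$ is $s$ if $\varphi_t(\sigma)=1$ and $1-s$ otherwise, where $s\in(1/2,1]$. We also write $L_t$ for the diagonal matrix with these entries. Starting from $h^{(0)}=|e\rangle$, each round $t=1,\dots,T$ performs $d\ge1$ diffusion steps and one Bayes update:

$$
g^{(t)}=Q^dh^{(t-1)},\qquad h^{(t)}=\frac{L_t\,g^{(t)}}{Z_t},\qquad Z_t=\sum_\sigma L_t(\sigma)g^{(t)}(\sigma). \tag{2}
$$

We assume $Z_t>0$, so that the posterior exists. The state to prepare is $\psi^{(T)}=h^{(T)}/\|h^{(T)}\|$.

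### B. Diffusion operation

#### 1. Block-encoding

**Claim 1 (One diffusion step).** *The matrix $Q$ has an exact block-encoding with $O(n\log n)$ gates and $O(\log n)$ additional qubits.*

*Proof.* Using $O(n)$ gates, prepare the product state

$$
P|0\rangle=\Big(\frac1{\sqrt n}\sum_{x=0}^{n-1}|x\rangle\Big)\otimes\Big(\sqrt p\,|0\rangle+\sqrt{\frac{1-p}{n-1}}\sum_{z=1}^{n-1}|z\rangle\Big).
$$

Put $y=x+z \bmod n$, and read $(x\,x)$ as $e$. Under the squared amplitudes of $P|0\rangle$, the permutation $(x\,y)$ has distribution $q$. Hence, if $V|x,z\rangle|\sigma\rangle=|x,z\rangle|(x\,y)\sigma\rangle$, then $P^\dagger VP$ block-encodes $\sum_\tau q(\tau)R(\tau)=Q$.

To implement $V$, compute $y$. For each entry $v$ of the list, compute the bit $[v=x]\oplus[v=y]$, and if it is $1$, replace $v$ by the bitwise sum $v\oplus x\oplus y$. This exchanges the values $x$ and $y$ and preserves the bit, which can then be uncomputed. Finally, uncompute $y$. Each of the $n$ entries costs $O(\log n)$ gates. ∎

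#### 2. Scalability: success probability

Define

$$
\kappa=\sum_\tau q(\tau)^2=p^2+\frac{2(1-p)^2}{n(n-1)}.
$$

**Claim 2 (States of the model).** *For every $p\in[0,1]$, the first diffusion step succeeds with probability $\|Q|e\rangle\|^2=\kappa$. Every unit vector $\psi$ with nonnegative entries satisfies*

$$
\|Q^d\psi\|^2\ \ge\ \kappa^d\ \ge\ p^{2d}. \tag{3}
$$

(Proof in App. A 1.)

All vectors in Eq. (2) are nonnegative. Moreover, $p\ge2p-1>0$ when $p>1/2$, and $p^2\ge1/b^2\ge4/(b^2n^4)$ when $p=a/b$ with $a,b$ positive integers. Claim 2 therefore contains Claim 1 and both parts of Claim 2 of [3].

The proofs in the appendix of [3] also cover complex vectors. These never arise from Eq. (2), but we recover that generality too.

**Claim 3 (Arbitrary states).** *Let $\psi$ be any complex unit vector.*

1. *If $p>1/2$, then $\|Q^d\psi\|^2\ge(2p-1)^{2d}$.*
2. *If $p=a/b\in(0,1)$ with $a,b$ positive integers, and $Q$ is invertible, then $\|Q^d\psi\|^2\ge\big(4/(b^2n^4)\big)^d$.*

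(Proof in App. A 2.)

### C. Conditioning operation

#### 1. Block-encoding

We use the circuit of [3]. Compute $\varphi_t(\sigma)$, rotate an ancilla so that its $|0\rangle$ amplitude is $s$ or $1-s$ according to the result, and uncompute $\varphi_t(\sigma)$. This block-encodes $L_t$ with two evaluations of $\varphi_t$.

The observations singled out in [3] are partial assignments, $\sigma(i_1)=j_1,\dots,\sigma(i_k)=j_k$, and partial rankings, $\sigma(i_1)>\dots>\sigma(i_{k+1})$. In the list encoding, each is a conjunction of $k\le n$ comparisons and costs $O(k\log n)$ gates. No reordering of registers is needed.

#### 2. Scalability: success probability

By Eq. (2), conditioning succeeds on $g^{(t)}/\|g^{(t)}\|$ with probability

$$
p^{(t)}_{\rm cond}=\frac{\|L_tg^{(t)}\|^2}{\|g^{(t)}\|^2}=Z_t^2\,\frac{\|h^{(t)}\|^2}{\|g^{(t)}\|^2}. \tag{4}
$$

This is Claim 4 of [3], by the same computation.

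### D. Amplitude amplification

We now assemble the preparation algorithm. Together with Claims 2 and 3 and Eq. (4), it gives the main result of [3].

**Theorem.** *Let the observations be partial assignments or partial rankings, and put $w=n\log n+\log(dT)$. There is a circuit on $O(w)$ qubits, with $O(dTw+n^2\log n)$ gates, that outputs exactly $\psi^{(T)}$ in the Lehmer code whenever a designated register reads zero. This happens with probability*

$$
p_{\rm tot}\ \ge\ \kappa^{dT}\prod_{t=1}^Tp^{(t)}_{\rm cond}. \tag{5}
$$

*Given $0<\mathcal P\le p_{\rm tot}$ and $0<\delta<1$, the probability can be raised to at least $1-\delta$ with $O(\log(2/\delta)/\sqrt{\mathcal P})$ runs of the circuit and its inverse. For general observations the same holds after adding the cost of two evaluations of each $\varphi_t$.*

*Proof.* Start from $|e\rangle$ and apply the $(d+1)T$ block-encodings in order, all with the same ancilla register. After each one, increment a counter if that register is nonzero. The counter starts at zero and can hold $(d+1)T$, so it never wraps around. The branch in which it stays zero is thus obtained by projecting the ancilla onto $|0\rangle$ after every block-encoding. On this branch the system holds

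$$
u=L_TQ^d\cdots L_1Q^d|e\rangle=Z_1\cdots Z_T\,h^{(T)}, \tag{6}
$$

a positive multiple of $\psi^{(T)}$. By Eq. (4) and telescoping,

$$
p_{\rm tot}=\|u\|^2=\prod_{t=1}^T\frac{\|Q^dh^{(t-1)}\|^2}{\|h^{(t-1)}\|^2}\;p^{(t)}_{\rm cond},
$$

and Claim 2 gives Eq. (5). Each block-encoding and counter update costs $O(w)$ gates, and App. B converts the output. The last fact of Sec. II B gives the amplification, with phase shifts of $O(w)$ gates each. ∎

For $p>1/2$, Eq. (5) implies the bound $\big((2p-1)^{2d}p_{\rm cond}\big)^T$ of [3], where $p_{\rm cond}=\min_tp^{(t)}_{\rm cond}$. When $dT$ is polynomial in $n$, a round costs $O(dn\log n)$ gates, which is $O(n^3\log n)$ for all $d\le n^2$. For larger $d$, App. A 3 keeps the cost at $O(n^3\log n)$ by working at fixed precision, as the diffusion circuit of [3] also does.

## IV. Using the model

### A. Born encoding

Ref. [3] also considers starting from $\sum_\sigma\sqrt{h^{(0)}(\sigma)}\,|\sigma\rangle$, for an empirical distribution $h^{(0)}$, and replacing $L_t$ by $\sqrt{L_t}$. Given that initial state, only the conditioning angles in our circuit change. The amplitudes remain nonnegative, so Eq. (3) still applies.

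### B. Sampling

Eq. (6) also has a classical reading, by standard rejection sampling. Start a walker at $e$. In round $t$, let it take $d$ steps drawn from $q$ and then survive with probability $L_t(\sigma)$, where $\sigma$ is its current position.

**Claim 4 (Two walkers).** *Run two independent walkers, and accept if both survive and end at the same permutation. The acceptance probability is $p_{\rm tot}$, and the accepted permutation has distribution $|\langle\sigma|\psi^{(T)}\rangle|^2$.*

*Proof.* One walker survives and ends at $\sigma$ with probability $u(\sigma)$. Both do so with probability $u(\sigma)^2$, and these numbers sum to $p_{\rm tot}$. ∎

A computational-basis sample of $\psi^{(T)}$ thus takes $1/p_{\rm tot}$ classical trials on average, against order $1/\sqrt{p_{\rm tot}}$ runs of the circuit. This says nothing about Fourier sampling or other coherent uses of the state.

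## V. Discussion

*What the proof avoids.* The two proofs compare as follows.

| Step | Ref. [3] | This paper |
|---|---|---|
| Diffusion circuit | QFT over $\mathbb S_n$, Schur's lemma, loading of character ratios | A controlled transposition |
| Initial success probability | Regular character, column orthogonality, size of a centralizer | Diagonal terms of Eq. (7) |
| Bounds for the model | Fourier diagonalization, Frobenius' formula | Dropping the other terms of Eq. (7) |
| Bounds for complex states | Fourier diagonalization, Frobenius' formula | Triangle inequality, trace of an involution |
| Testing an observation | Reordering the Lehmer code | $k$ comparisons |

*What is unchanged.* As in [3], the conditioning probabilities depend on the data and can be small, and the bound on $p_{\rm tot}$ decays exponentially with $T$. The output state is the same, so the post-processing proposed there applies to it. Fourier sampling still uses one QFT at the end.

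## Appendix A: Details on diffusion

### 1. Success probability for states of the model

*Proof of Claim 2.* If $v$ has nonnegative entries, so does each $R(\tau)v$. Keeping only the terms with $\tau=\tau'$ gives

$$
\|Qv\|^2=\sum_{\tau,\tau'}q(\tau)q(\tau')\,\big\langle R(\tau)v,\,R(\tau')v\big\rangle\ \ge\ \kappa\,\|v\|^2. \tag{7}
$$

For $v=|e\rangle$ the discarded terms are zero, so equality holds. Since $Qv$ is again nonnegative, Eq. (7) can be applied $d$ times. ∎

### 2. Success probability for arbitrary states

**Lemma.** *Every eigenvalue of $A$ is an integer.*

*Proof.* Let $E$ be the eigenspace of an eigenvalue $\theta$. Conjugation permutes the transpositions, so each $R(\tau)$ commutes with $A$ and preserves $E$. For $\tau\in\mathcal C$, the restriction $R(\tau)|_E$ squares to the identity, so its eigenvalues are $\pm1$. Therefore

$$
\theta\,\dim E=\operatorname{Tr}\big(A|_E\big)=\sum_{\tau\in\mathcal C}\operatorname{Tr}\big(R(\tau)|_E\big)\in\mathbb Z .
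$$

Thus $\theta$ is a rational root of the monic integer polynomial $\det(x\mathbb I-A)$, and hence an integer. ∎

*Proof of Claim 3.* Let $v$ be any complex vector. In case 1, Eq. (1) and the triangle inequality give

$$
\|Qv\|\ge p\|v\|-(1-p)\|v\|=(2p-1)\|v\|.
$$

In case 2, the symmetric matrix $brQ=ar\,\mathbb I+(b-a)A$ has integer eigenvalues by the Lemma, and none is zero. Hence

$$
\|Qv\|\ge\frac{\|v\|}{br}\ge\frac{2}{bn^2}\|v\|.
$$

In each case, apply the inequality $d$ times and square. ∎

### 3. Long diffusions

This subsection is needed only to make the cost of a round independent of $d$.

**Proposition.** *Let $0<\varepsilon\le1/2$ and $K=\lceil r\ln(1/\varepsilon)\rceil$. For all $p$ and $d$, a matrix within $\varepsilon$ of $Q^d$ in operator norm can be block-encoded with $O(K(n\log n+\log K))$ gates and $O(\log(nK))$ additional qubits. For fixed $\varepsilon$, this is $O(n^3\log n)$ gates.*

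*Proof.* Put $W=A/r$. Then $Q^d=\sum_m\beta_mW^m$, with the binomial probabilities $\beta_m=\binom dm(1-p)^mp^{d-m}$. Replace each exponent $m>K+1$ by the $m'\in\{K,K+1\}$ of the same parity. By the Lemma, an eigenvalue $\mu$ of $W$ is either $\pm1$ or satisfies $|\mu|\le1-1/r$. In the first case $\mu^m=\mu^{m'}$. In the second case the two powers have the same sign, so $|\mu^m-\mu^{m'}|\le(1-1/r)^K\le\varepsilon$.

Thus $Q^d$ is within $\varepsilon$ of a convex combination $\sum_{m\le K+1}\beta'_mW^m$. Here $\beta'_m=\beta_m$ for $m<K$. The last two weights are determined by the totals $(1\pm(2p-1)^d)/2$ on even and odd exponents.

Prepare $\sum_m\sqrt{\beta'_m}\,|m\rangle$ with $O(K)$ gates. Claim 1 with $p=0$ block-encodes $W$. Apply that circuit $K+1$ times, controlling the $j$-th application on $j\le m$ and using a counter as in Sec. III D. Then undo the preparation. This block-encodes $\sum_m\beta'_mW^m$ at the stated cost. ∎

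All block-encoded matrices have norm at most $1$. Using the Proposition in every round therefore changes the vector $u$ of Eq. (6) by at most $T\varepsilon$.

## Appendix B: Details on the permutation encoding

The Lehmer code of $\sigma$ has digits $\ell_i=\#\{j>i:\sigma(j)<\sigma(i)\}$. Start with registers $v_j=\sigma(j)$. In stage $i=0,\dots,n-2$, for each $j>i$, subtract $1$ from $v_j$ if $v_j\ge v_i$.

After the first $i$ stages,

$$
v_j=\#\{l\ge i:\sigma(l)<\sigma(j)\}\qquad\text{for all } j\ge i.
$$

This is clear for $i=0$. If it holds for $i$, then the values $v_j$ with $j\ge i$ are distinct and ordered like the $\sigma(j)$. Stage $i$ then removes exactly the contribution of $l=i$, which proves it for $i+1$. In particular $v_i=\ell_i$ after the first $i$ stages, and $v_i$ does not change again.

Since $v_j\ne v_i$ before each subtraction, the subtraction preserves the bit $[v_j\ge v_i]$. Repeating the comparison therefore uncomputes that bit. The conversion is reversible and in place, and uses $O(n^2\log n)$ gates and $O(\log n)$ work qubits.
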